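# Extending a strongly monotone Lipschitzian operator squares its condition number in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hybrid steepest descent algorithms for a boundedly Lipschitzian operator use its Lipschitz constant only on a ball. We ask what it costs to replace such an operator by a globally Lipschitzian one. Let $H$ be a real Hilbert space of dimension at least two, let $0\le\eta'<\eta\le L$, and put $M=\eta'+\frac{L^2-\eta^2}{4(\eta-\eta')}$. We prove that an $\eta$-strongly monotone, $L$-Lipschitzian operator on an arbitrary subset of $H$ has an $\eta'$-strongly monotone extension to $H$ with Lipschitz constant $M+3(\eta-\eta')$, and that no constant below $M$ works for all such operators. Hence the best condition number that can be guaranteed for an extension lies between $\kappa^2$ and $\kappa^2+3$, where $\kappa=L/\eta$. Kirszbraun's theorem gives about $4\kappa^2$. The order $\kappa^2$ is necessary on every closed convex set other than a point or $H$. For an operator on a ball, a factor of two suffices if agreement is required only on the concentric ball of half the radius.

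**Key–Words:** Hilbert space, strongly monotone operator, boundedly Lipschitzian operator, extension theorem, condition number, variational inequality, hybrid steepest descent algorithm

## 1 Introduction

Throughout, $H$ is a real Hilbert space with $\dim H\ge2$, and $D$ is a nonempty subset of $H$. We use the following terms for an operator $F:D\to H$.

(i) For $0\le\eta\le L$, $F$ is *of type* $(\eta,L)$ if it is $\eta$-strongly monotone and $L$-Lipschitzian:
$$\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\qquad \|Fx-Fy\|\le L\|x-y\|,\qquad \forall\,x,y\in D.$$
If $\eta>0$, we call $\kappa=L/\eta$ the *condition number* of this type.

(ii) $F$ is *boundedly Lipschitzian* if it is Lipschitzian on each bounded subset of $D$.

(iii) An *extension* of $F$ is an operator $G:H\to H$ with $G=F$ on $D$.

For a closed convex set $C$, the problem $VI(C,F)$ asks for $x^*\in C$ with $\langle Fx^*,x-x^*\rangle\ge0$ for all $x\in C$. Let $C=\bigcap_{k\ge1}Fix(T_k)\ne\emptyset$, where the $T_k:H\to H$ are nonexpansive. Building on Yamada [3] and on He and Xu [2], He and Sun [1] studied the scheme
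$$x_{n+1}=\lambda_n(I-\mu F)x_n+(1-\lambda_n)L_nx_n,\qquad L_n=\frac{\sum_{k=1}^n\omega_kT_k}{\sum_{k=1}^n\omega_k}.\tag{1}$$
Here $\omega_k>0$, $\sum_k\omega_k=1$, and $\{\lambda_n\}\subset(0,1)$ satisfies
$$\lambda_n\to0,\qquad \sum_n\lambda_n=\infty,\qquad\text{and either}\quad \sum_n|\lambda_{n+1}-\lambda_n|<\infty\ \text{ or }\ \frac{\lambda_n}{\lambda_{n+1}}\to1.\tag{2}$$

**Theorem 1** *(see [1, Theorems 17 and 19]) Let $F:H\to H$ be $\eta$-strongly monotone, $\eta>0$. Under (2), the sequence (1) converges strongly to the unique solution of $VI(C,F)$ in each of the following cases.*

*(a) $F$ is $L$-Lipschitzian, $0<\mu<2\eta/L^2$, and the starting point is arbitrary.*

*(b) $F$ is boundedly Lipschitzian, the starting point $u$ lies in $C$, and $0<\mu<\eta/\hat L^2$. Here $\hat L$ is a Lipschitz constant of $F$ on the closed ball $\hat C$ with center $u$ and radius $2\|Fu\|/\eta$.*

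The two cases are proved separately in [1]. In case (b) the iterates stay in $\hat C$, so one may try to reduce (b) to (a) by redefining $F$ outside $\hat C$. This raises the following question.

*If $F$ is of type $(\eta,L)$ on a ball, or on any other set, for which $(\eta',L')$ must it have an extension of type $(\eta',L')$?*

Either constant alone can be preserved.

**Theorem 2** *(see [4, 5] for (a) and [6, 11] for (b))*

*(a) Every $L$-Lipschitzian operator $D\to H$ has an $L$-Lipschitzian extension.*

*(b) The graph of a monotone operator $D\to H$ is contained in the graph of a set-valued maximal monotone operator $A_0$. For each $c>0$, the operator $(cI+A_0)^{-1}$ is single-valued, defined on all of $H$, and $1/c$-Lipschitzian.*

The two properties cannot in general be preserved together. Ryu, Taylor, Bergeling and Giselsson [7, Proposition 3] gave a monotone Lipschitzian operator on three points with no monotone Lipschitzian extension, and noted a similar failure under strong monotonicity. The closest positive result known to us for arbitrary sets is due to Azagra, Le Gruyer and Mudarra.

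**Theorem 3** *(see [8, Theorem 8]) If $0<a\le1$ and $2\langle Fx-Fy,x-y\rangle\ge a(\|x-y\|^2+\|Fx-Fy\|^2)$ on $D$, then $F$ has an extension satisfying the same inequality on $H$.*

To compare such results, let $E(D,\kappa)$ be the infimum of the numbers $K$ such that every operator of type $(1,\kappa)$ on $D$ has an extension of some type $(\eta',L')$ with $\eta'>0$ and $L'/\eta'\le K$. Put $E(\kappa)=\sup_DE(D,\kappa)$. Theorem 3, applied to $F/L$ with $a=1/\kappa$, gives
$$E(\kappa)\le\big(\kappa+\sqrt{\kappa^2-1}\big)^2=4\kappa^2+O(1).\tag{3}$$
The same bound follows from Theorem 2(a) applied to the contraction $I-(\eta/L^2)F$.

For closed convex $D$ there is also Robinson's normal map $FP_D+c(I-P_D)$, see [9]. Zhao and Li [10] showed that it is strongly monotone when $c>L^2/(4\eta)$. This construction needs convexity, and it does not tell us whether other extensions do better.

In this paper we determine the optimal $L'$, for arbitrary sets and all $0\le\eta'<\eta\le L$, up to an additive error of $3(\eta-\eta')$ (Theorems 9 and 10). In particular,
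$$\kappa^2\le E(\kappa)\le\kappa^2+3,\qquad\forall\,\kappa\ge1.\tag{4}$$
The upper bound improves (3) for every $\kappa\ge4/3$, and its leading constant is optimal. We obtain it by coupling the two different extensions of Theorem 2 through one implicit equation.

We then show that the order $\kappa^2$ is necessary on every closed convex set other than a point or $H$, and so on the ball $\hat C$ (Theorem 13). Finally, for $L\ge2\eta$, we find the optimal $L'$ up to absolute factors when agreement is required only on a smaller concentric ball (Corollary 16). For the ball of half the radius, the condition number at most doubles, which does reduce the boundedly Lipschitzian problem to case (a) of Theorem 1 (Theorem 17).

The following notation is used below.

- $S(u,r)$ is the closed ball with center $u$ and radius $r$, and $P_D$ is the metric projection onto a closed convex set $D$.
- For $0\le\eta'\le\eta\le L$, we put $\beta=\sqrt{L^2-\eta^2}$ and $\varepsilon=\eta-\eta'$. If $\varepsilon>0$, we also put $M=\eta'+\dfrac{\beta^2}{4\varepsilon}$.

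## 2 Preliminaries

The first two lemmas serve the upper bounds, and the other three serve the lower bounds.

**Lemma 4** *If $F$ is of type $(\eta,L)$ and $0\le c\le\eta$, then $F-cI$ is of type $\big(\eta-c,\sqrt{\beta^2+(\eta-c)^2}\big)$.*

**Proof:** The monotonicity estimate is immediate. Expanding the square gives
$$\|Fx-Fy-c(x-y)\|^2\le(L^2-2c\eta+c^2)\|x-y\|^2.\qquad\square$$

The next lemma is the normal map estimate of [10], with the constants that we need.

**Lemma 5** *Let $D$ be closed and convex, let $F$ be of type $(\eta,L)$ on $D$, and let $0\le\eta'<\eta$. Then $G=FP_D+M(I-P_D)$ is an extension of type $(\eta',M+2\varepsilon)$.*

**Proof:** For $x,y\in H$, put
$$\xi=x-y,\qquad \pi=P_Dx-P_Dy,\qquad d=\xi-\pi,\qquad w=FP_Dx-FP_Dy-\eta\pi.$$
Firm nonexpansiveness of $P_D$ and Lemma 4 give
$$\langle\pi,d\rangle\ge0,\qquad\langle w,\pi\rangle\ge0,\qquad\|w\|\le\beta\|\pi\|.\tag{5}$$
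Let $m=\beta^2/(4\varepsilon)$. Then
$$\langle Gx-Gy-\eta'\xi,\xi\rangle=\langle w+\varepsilon\pi+md,\pi+d\rangle\ge\varepsilon\|\pi\|^2-\beta\|\pi\|\|d\|+m\|d\|^2\ge0.$$
Since $\beta^2+(m-\varepsilon)^2=(m+\varepsilon)^2$, the Cauchy–Schwarz inequality gives
$$\|Gx-Gy-\eta\xi\|=\|w+(m-\varepsilon)d\|\le(m+\varepsilon)\sqrt{\|\pi\|^2+\|d\|^2}\le(m+\varepsilon)\|\xi\|.$$
Finally, $\eta+m+\varepsilon=M+2\varepsilon$. $\square$

An operator defined on all of $H$ cannot bend a segment much unless it also stretches it. The next lemma makes this precise.

**Lemma 6** *Let $G$ be of type $(\eta',L')$ on $H$, let $e,\nu$ be orthonormal, and let $y\in H$ and $s>0$. Put*
$$\alpha=\frac{\langle G(y+se)-G(y-se),e\rangle}{2s},\qquad\gamma=\frac{\langle G(y+se)+G(y-se)-2Gy,\nu\rangle}{2s}.$$
*Then, for $\sigma>0$ and $0\le h\le\sigma$,*
$$L'\sqrt{1+h^2}\ge\eta'+\gamma\sigma-(\alpha-\eta')\sigma(\sigma-h).\tag{6}$$
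*In particular,*
$$\gamma^2\le4(\alpha-\eta')(L'-\eta').\tag{7}$$

**Proof:** After translations, we may assume that $y=0$ and $G0=0$. The operator $V=G-\eta'I$ is monotone. Put $t=s/\sigma$, $z_\pm=t(\nu\pm he)$, and
$$v_1=\frac{\langle Vz_+-Vz_-,e\rangle}{2t},\qquad v_2=\frac{\langle Vz_++Vz_-,\nu\rangle}{2t}.$$
Then $v_1\ge0$, by monotonicity if $h>0$ and trivially if $h=0$.

We have $z_\pm\mp se=t(\nu\mp(\sigma-h)e)$. Add the two inequalities $\langle Vz_\pm-V(\pm se),z_\pm\mp se\rangle\ge0$ and divide by $2t^2$. This gives
$$v_2-(\sigma-h)v_1\ge\gamma\sigma-(\alpha-\eta')\sigma(\sigma-h).$$
On the other hand, $\|Gz_\pm\|\le L't\sqrt{1+h^2}$, so
$$\eta'+v_2=\frac{\langle Gz_++Gz_-,\nu\rangle}{2t}\le L'\sqrt{1+h^2}.$$
These estimates prove (6).

For (7), replace $\nu$ by $-\nu$ if necessary, so that $\gamma\ge0$. By (6) with $h=0$,
$$(\alpha-\eta')\sigma^2-\gamma\sigma+(L'-\eta')\ge0,\qquad\forall\,\sigma>0.$$
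Since $\alpha\ge\eta'$ and $L'\ge\eta'$, (7) follows. $\square$

**Lemma 7** *Let $e,\nu$ be orthonormal, and write $s=\langle x,e\rangle$ and $t=\langle x,\nu\rangle$. On the half-space $\{x:t\le0\}$ define*
$$\Phi x=\begin{cases}\sqrt2\,s\,e,&\sqrt2\,|s|\le-t,\\[2pt] -t\,(\operatorname{sgn}s)\,e+\big(|s|+t/\sqrt2\big)\nu,&\sqrt2\,|s|\ge-t.\end{cases}$$
*Then $\Phi$ is of type $(0,\sqrt2)$, and $\Phi(se)=|s|\nu$ for all real $s$.*

**Proof:** The formulas agree when $\sqrt2|s|=-t$. Thus $\Phi$ is continuous, and it is linear on each of three closed convex cones. The linear pieces vanish on $\{e,\nu\}^\perp$, and in the basis $e,\nu$ their matrices are
$$\begin{pmatrix}\sqrt2&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&\mp1\\ \pm1&1/\sqrt2\end{pmatrix}.$$
All three have positive semidefinite symmetric part. The last two have determinant $1$ and sum of squared entries $5/2$, so their singular values are $\sqrt2$ and $1/\sqrt2$. Each piece is therefore of type $(0,\sqrt2)$. Both inequalities pass to $\Phi$ by dividing a segment into its parts in the three cones and adding. The last assertion is the case $t=0$. $\square$

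**Lemma 8** *Let $D\ne H$ be closed and convex, with more than one point. Then there are orthonormal vectors $e,\nu$ and points $c(s)\in D$, defined for $s$ near $0$, such that*
$$\langle x-c(0),\nu\rangle\le0\quad\forall\,x\in D,\qquad c(s)=c(0)+se+o(|s|)\quad(s\to0).$$

**Proof:** Suppose that $P_D$ is locally constant on $H\setminus D$. Take $y\notin D$ and put $z=P_Dy$. The set $\{x\ne z:P_Dx=z\}$ is nonempty and lies in $H\setminus D$, so it is open. It is also closed in $H\setminus\{z\}$, which is connected because $\dim H\ge2$. Hence $P_D\equiv z$ and $D=\{z\}$, a contradiction.

So $P_D$ is nonconstant on some segment in $H\setminus D$. A Lipschitz curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative (see [11, Appendix]). We can therefore parametrize the segment affinely as $y(s)$, with $0$ an interior parameter, so that $c(s)=P_Dy(s)$ has a derivative $e$ of norm one at $s=0$.

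Let $\nu$ be the unit vector in the direction of $y(0)-c(0)$. The characterization of the projection gives $\langle x-c(0),\nu\rangle\le0$ on $D$. In particular, $\langle c(s),\nu\rangle$ is maximal at $s=0$, so $\langle e,\nu\rangle=0$. $\square$

## 3 Main results

We begin with the extension theorem. It makes no assumption on the set $D$.

**Theorem 9** *Let $0\le\eta'<\eta\le L$. Every operator $F:D\to H$ of type $(\eta,L)$ has an extension of type*
$$\Big(\eta',\ \eta'+\frac{L^2-\eta^2}{4(\eta-\eta')}+3(\eta-\eta')\Big).$$

**Proof:** Put
$$W=\frac{F-\eta'I}{\varepsilon},\qquad\Lambda=\frac{\beta^2}{4\varepsilon^2}+\frac34,\qquad\ell=\sqrt{1+\frac{\beta^2}{\varepsilon^2}}=\sqrt{4\Lambda-2}.$$
By Lemma 4, $W$ is of type $(1,\ell)$. It suffices to find an extension $V$ of $W$ of type $(0,\Lambda+9/4)$, since then $\eta'I+\varepsilon V$ has the required properties.

**Step 1. Construction of $V$.** By Theorem 2, $W$ has an $\ell$-Lipschitzian extension $B$, and the graph of $W-I$ lies in that of a maximal monotone operator $A_0$. Put $A=I+A_0$. The operator $J=(\Lambda I+A)^{-1}$ is defined on $H$ and is $1/(\Lambda+1)$-Lipschitzian. Moreover,
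$$(\Lambda+1)^2-\ell^2=(\Lambda-1)^2+2>0.$$
So for each $x\in H$ the mapping $p\mapsto J(\Lambda x+Bp)$ is a contraction. Let $p_x$ be its unique fixed point, and define
$$Vx=Bp_x+\Lambda(x-p_x).\tag{8}$$
The fixed point equation says exactly that $Vx\in Ap_x$.

If $x\in D$, then $Bx=Wx\in Ax$. Hence $p_x=x$ and $Vx=Wx$, so $V$ extends $W$.

**Step 2. $V$ is monotone.** For $x,y\in H$, write
$$\xi=x-y,\qquad\pi=p_x-p_y,\qquad a=Vx-Vy,\qquad b=Bp_x-Bp_y.$$
By (8) and the properties of $A$ and $B$,
$$\Lambda\xi=\Lambda\pi+a-b,\qquad\langle a,\pi\rangle\ge\|\pi\|^2,\qquad\|b\|\le\ell\|\pi\|.\tag{9}$$
Consequently,
$$\Lambda\langle a,\xi\rangle\ge\Lambda\|\pi\|^2+\|a\|^2-\ell\|a\|\|\pi\|\ge\Big(\Lambda-\frac{\ell^2}4\Big)\|\pi\|^2=\frac12\|\pi\|^2\ge0.$$

**Step 3. $V$ is $(\Lambda+9/4)$-Lipschitzian.** By (9),
$$\|a\|^2+(\Lambda^2+2\Lambda)\|\pi\|^2\le\|a+\Lambda\pi\|^2=\|\Lambda\xi+b\|^2\le(\Lambda\|\xi\|+\ell\|\pi\|)^2.$$
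Put $q=\Lambda^2+2\Lambda-\ell^2=(\Lambda-1)^2+1>0$. Rearranging and maximizing over $\|\pi\|$, we obtain
$$\begin{aligned}\|a\|^2&\le\Lambda^2\|\xi\|^2+2\Lambda\ell\|\xi\|\|\pi\|-q\|\pi\|^2\\&\le\Lambda^2\Big(1+\frac{\ell^2}q\Big)\|\xi\|^2=\frac{\Lambda^3(\Lambda+2)}q\|\xi\|^2.\end{aligned}$$
The identity
$$\Big(\Lambda+\frac94\Big)^2q-\Lambda^3(\Lambda+2)=\frac12(\Lambda-3)^2(\Lambda+2)+\frac1{16}(\Lambda^2+6\Lambda+18)$$
has a positive right side. Therefore $\|a\|\le(\Lambda+9/4)\|\xi\|$. $\square$

Formula (8) combines two classical constructions. With $B=0$ it would be the Yosida approximation of $A$ (see [11]). If $D$ is closed and convex and $A$ is the sum of $W$ and the normal cone of $D$, it is the normal map of [9].

We next show that only the last term in Theorem 9 can be improved. For $\eta=0$, the operator below would be the three-point example of [7], up to rigid motions and scaling.

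**Theorem 10** *Let $0<\eta\le L$, and let $e,\nu$ be orthonormal. The operator*
$$F(se)=\eta se+\beta|s|\nu,\qquad s\in\{-1,0,1\},\tag{10}$$
*is of type $(\eta,L)$. If it has an extension of type $(\eta',L')$ with $0\le\eta'<\eta$, then*
$$L'\ge\sqrt{M^2+\frac{\beta^2}4}\ \ge\ \eta'+\frac{L^2-\eta^2}{4(\eta-\eta')}.\tag{11}$$

**Proof:** The first assertion follows from $e\perp\nu$ and $\eta^2+\beta^2=L^2$. Since $\|Fe-F0\|=L$, we have $L'\ge L$.

This already gives (11) in two cases. If $\beta=0$, then $M=\eta'\le L$. If $2M<\varepsilon$, then $M^2+\beta^2/4\le(\eta^2+\beta^2)/4\le L^2$.

In the remaining case, put
$$h=\frac\beta{2M},\qquad\sigma=\frac{\beta+\varepsilon h}{2\varepsilon}.$$
Then $\varepsilon h\le\beta$, so $0<h\le\sigma$. Apply (6) with $y=0$ and $s=1$, for which $\alpha=\eta$ and $\gamma=\beta$. We get
$$L'\sqrt{1+h^2}\ge\eta'+\frac{(\beta+\varepsilon h)^2}{4\varepsilon}\ge M+\frac{\beta h}2=M(1+h^2).$$
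Thus $L'\ge M\sqrt{1+h^2}=\sqrt{M^2+\beta^2/4}$. $\square$

**Corollary 11** *For every $\kappa\ge1$,*
$$\kappa^2\le\sqrt{\kappa^4+\frac{\kappa^2-1}4}\le E(\kappa)\le\kappa^2+3.$$

**Proof:** Take $\eta=1$ and $L=\kappa$. Theorem 9 with $\eta'=1/2$ gives an extension of type $\big(\frac12,\frac{\kappa^2+3}2\big)$, which proves the upper bound.

The lower bound is trivial for $\kappa=1$. Let $\kappa>1$, and suppose that (10) has an extension of type $(\eta',L')$ with $\eta'>0$. Then $\eta'<1$. Otherwise (11) would apply with every monotonicity constant below $1$, and would force $L'=\infty$. Now
$$\frac M{\eta'}=1+\frac{\kappa^2-1}{4\eta'(1-\eta')}\ge\kappa^2,\qquad\frac{\beta^2}{4\eta'^2}\ge\frac{\kappa^2-1}4,$$
and (11) gives the result. $\square$

**Remark 12** The error terms have the correct order. For fixed $L>\eta$ and $\varepsilon\to0$, the lower bound (11) is $M+\varepsilon/2+o(\varepsilon)$, while Theorem 9 gives $M+3\varepsilon$. Likewise, Corollary 11 gives $\liminf_{\kappa\to\infty}(E(\kappa)-\kappa^2)\ge1/8$. We do not determine the exact value of $E(\kappa)$ within the bounds (4).

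The operator (10) lives on three points, and one might expect a ball to allow much better extensions. In fact, no nontrivial closed convex set saves more than a factor of two as $\kappa\to\infty$.

**Theorem 13** *Let $D\ne H$ be closed and convex, with more than one point, and let $0<\eta<L$. There is an operator of type $(\eta,L)$ on $D$ such that each of its extensions of type $(\eta',L')$ satisfies $\eta'<\eta$ and*
$$L'\ge\eta'+\frac{(L-\eta)^2}{8(\eta-\eta')}.\tag{12}$$
*Consequently, for every $\kappa>1$,*
$$1+\frac{(\kappa-1)^2}2\le E(D,\kappa)\le\kappa^2+2.\tag{13}$$

**Proof:** Take $e$, $\nu$ and $c(s)$ from Lemma 8, and translate so that $c(0)=0$. Then $D$ lies in the half-space of Lemma 7. The operator
$$F=\eta I+b\,\Phi,\qquad b=\frac{L-\eta}{\sqrt2},\tag{14}$$
is of type $(\eta,L)$ on that half-space.

Let $G$ be an extension of $F|_D$ of type $(\eta',L')$. Then $G0=0$. Since $F$ and $G$ are Lipschitzian and agree at $c(\pm s)$, we have, as $s\downarrow0$,
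$$G(\pm se)=F(\pm se)+o(s)=\pm\eta se+bs\nu+o(s).$$
In Lemma 6 with $y=0$, it follows that $\alpha\to\eta$ and $\gamma\to b$. Passing to the limit in (7) gives
$$0<b^2\le4(\eta-\eta')(L'-\eta').$$
As $L'\ge\eta'$, this proves $\eta'<\eta$ and (12).

For $\eta=1$ and $L=\kappa$, divide (12) by $\eta'>0$ and use $\eta'(1-\eta')\le1/4$. This gives the lower bound in (13). The upper bound is Lemma 5 with $\eta'=1/2$. $\square$

**Remark 14** This example occurs in the setting of Theorem 1(b). Take $D=S(u,R)$ and choose $\eta_1\in(0,\eta)$ close to $\eta$. By Lemma 5, the operator of Theorem 13 is the restriction of an $\eta_1$-strongly monotone Lipschitzian operator on $H$. Adding a constant vector, we can arrange that $\hat C=D$, with $\hat L=L$.

Theorem 1(b) then allows all $\mu<\eta_1/L^2$. In contrast, (12) gives $L'\ge(L-\eta)^2/(8\eta)$ and $L'/\eta'\ge(L-\eta)^2/(2\eta^2)$ for every strongly monotone Lipschitzian extension from $\hat C$. The range allowed by Theorem 1(a) is therefore at most
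$$\frac{2\eta'}{L'^2}\le\frac{32\eta^3}{(L-\eta)^4}.$$
So for large $\kappa$, case (b) cannot be recovered from case (a) by extending $F$ from $\hat C$. The exact leading constant in (13) for a ball, between $1/2$ and $1$, is left open.

We now require agreement only on a smaller ball. Then $\eta$ can be kept.

**Theorem 15** *Let $0<r<R$, $\delta=1-r/R$, $P=P_{S(u,R)}$ and $Q=P_{S(u,r)}$.*

*(i) If $F$ is of type $(\eta,L)$ on $S(u,R)$, then*
$$G=FP+\eta(I-P)+\frac\beta{2\sqrt\delta}(I-Q)\tag{15}$$
*agrees with $F$ on $S(u,r)$ and is of type $\big(\eta,\ \eta+\beta+\frac\beta{2\sqrt\delta}\big)$ on $H$.*

*(ii) If $\delta\le1/8$ and $0\le\eta<L$, there is an operator $F$ of type $(\eta,L)$ on $S(u,R)$ with the following property. Every $G:H\to H$ of type $(\eta',L')$, $0\le\eta'\le\eta$, that agrees with $F$ on $S(u,r)$ satisfies*
$$L'\ge\eta'+\frac{(L-\eta)^2}{32\big(\varepsilon+(L-\eta)\sqrt{2\delta}\big)}.$$

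**Proof:** (i) Write $G=\eta I+V$, where
$$V=(F-\eta I)P+K(I-Q),\qquad K=\frac\beta{2\sqrt\delta}.$$
Clearly $G=F$ on $S(u,r)$. By Lemma 4 and the nonexpansiveness of $P$ and $I-Q$, the operator $V$ is $(\beta+K)$-Lipschitzian. It remains to prove $\langle Vx-Vy,x-y\rangle\ge0$.

If $x,y\in S(u,R)$, this follows from the monotonicity of $F-\eta I$ and $I-Q$.

Suppose that $\|x-u\|\ge R$ and $\|y-u\|\ge R$. Use $\xi,\pi,d,w$ from Lemma 5 with $D=S(u,R)$. Then $Qx-Qy=(1-\delta)\pi$, so by (5),
$$\begin{aligned}\langle Vx-Vy,\xi\rangle&=\langle w+K(d+\delta\pi),\pi+d\rangle\\&\ge-\beta\|\pi\|\|d\|+K(\|d\|^2+\delta\|\pi\|^2)\ge0.\end{aligned}$$

In the remaining case, divide the segment $[x,y]$ at a point of the sphere of radius $R$, and apply the first two cases to its parts.

(ii) After translation and scaling, we may assume that $R=1$ and $u=-\nu$, with $e,\nu$ orthonormal. Let $F$ be the restriction of (14) to $S(-\nu,1)$. Put $y=-2\delta\nu$ and $s=\sqrt\delta$. Since
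$$\|y\pm se+\nu\|^2=1-3\delta+4\delta^2\le(1-\delta)^2,$$
the points $y\pm se$ and their midpoint $y$ lie in $S(u,r)$. Moreover,
$$\Phi y=0,\qquad\Phi(y\pm se)=\pm2\delta e+(\sqrt\delta-\sqrt2\,\delta)\nu.$$
Thus, in Lemma 6, $\alpha=\eta+2b\sqrt\delta$ and $\gamma=b(1-\sqrt{2\delta})\ge b/2$. The assertion follows from (7) and $b=(L-\eta)/\sqrt2$. $\square$

**Corollary 16** *Let $L>0$, $0\le\eta'\le\eta\le L/2$ and $0<\delta<1$. Let $L^*$ be the infimum of the numbers $L'$ such that every operator of type $(\eta,L)$ on $S(u,R)$ agrees on $S(u,(1-\delta)R)$ with an operator of type $(\eta',L')$ on $H$. Then*
$$\frac1{200}\cdot\frac{L^2}{\eta-\eta'+L\sqrt\delta}\le L^*\le\frac{3L^2}{\eta-\eta'+L\sqrt\delta}.$$

**Proof:** Theorem 15(i) gives $L\sqrt\delta\,L^*\le2L^2$. If $\varepsilon>0$, Lemma 5 gives
$$\varepsilon L^*\le\varepsilon(\eta+\varepsilon)+\beta^2/4\le L^2,$$
and $\varepsilon L^*\le L^2$ is trivial if $\varepsilon=0$. Adding the two inequalities proves the upper bound.

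If $\delta\le1/8$, the lower bound follows from Theorem 15(ii), since $L/2\le L-\eta\le L$ and $128\sqrt2<200$. If $\delta>1/8$, the operator $F=LI$ gives $L^*\ge L$, which suffices. $\square$

Finally, we return to scheme (1). Let $F$ be $\eta$-strongly monotone and boundedly Lipschitzian, with $\eta>0$. By [2], $VI(C,F)$ has a unique solution $x^*$, and $\|x^*-u\|\le\|Fu\|/\eta$ for every $u\in C$. Thus $x^*$ lies in the ball concentric with $\hat C$ of half its radius, which leaves the margin needed in Theorem 15.

**Theorem 17** *Let $F:H\to H$ be $\eta$-strongly monotone, $\eta>0$, and boundedly Lipschitzian. Let $C$, $L_n$ and $\{\lambda_n\}$ be as in (1) and (2), and let $x^*$ solve $VI(C,F)$. Choose $u\in H$ and $r>0$ with $\|x^*-u\|\le r$. Let $\hat L$ be a Lipschitz constant of $F$ on $S(u,2r)$, and define $G$ by (15) with $R=2r$ and $L=\hat L$. Then $G$ is of type $(\eta,2\hat L)$ on $H$, and $x^*$ is the unique solution of $VI(C,G)$. For $0<\mu<\eta/(2\hat L^2)$, the sequence*
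$$x_{n+1}=\lambda_n(I-\mu G)x_n+(1-\lambda_n)L_nx_n$$
*converges strongly to $x^*$ from every starting point in $H$.*

**Proof:** Here $\delta=1/2$. By Theorem 15(i) and the Cauchy–Schwarz inequality, $G$ is $\eta$-strongly monotone with Lipschitz constant
$$\eta+\Big(1+\frac1{\sqrt2}\Big)\sqrt{\hat L^2-\eta^2}\le\sqrt{\frac52+\sqrt2}\;\hat L<2\hat L.$$
Since $x^*\in S(u,r)$, we have $Gx^*=Fx^*$. So $x^*$ solves $VI(C,G)$, and strong monotonicity gives uniqueness. Theorem 1(a), applied to $G$, completes the proof. $\square$
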